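# Unavoidable Gaps in Separated Second-order Karush-Kuhn-Tucker Rules for Vector Optimization with Variable Ordering Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Tung proved second-order multiplier rules for nondominated points in which the objective, the constraint and the ordering map contribute separate terms. We determine when such a rule becomes sufficient once its inequality is made uniformly strict. We consider finite-dimensional problems with $C^2$ objectives and inequality constraints under the Mangasarian-Fromovitz qualification. The ordering map is pseudo-Lipschitz, is second-order proto-differentiable in the critical directions, and has a solid value $K$ at the reference point. The Khanh-Tung rule is gap-free for all such problems if and only if every line tangent to $K$ meets $K$ in more than one point. For every other cone there is an ordering map for which no choice of a separate ordering term closes the gap. Among facially exposed or semialgebraic cones, only the polyhedral ones qualify. For the Lorentz cone in $\mathbb R^3$, even a sum of arbitrary real terms, each depending on two of the three maps, cannot characterize quadratic growth.

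## 1. Introduction

Let $X$ and $Y$ be Euclidean spaces. We study the problem

$$\operatorname{Min}_{\mathcal C(x)}F(x)\quad\text{such that}\quad G(x)\in-\mathbb R^m_+, \tag{1.1}$$

where $F\colon X\to Y$ and $G\colon X\to\mathbb R^m$ are of class $C^2$ and each $\mathcal C(x)\subseteq Y$ is a closed convex cone. The case $m=0$ means that there are no constraints. We take $0$ as the reference point, normalize $F(0)=0$, and discard inactive constraints, so that $G(0)=0$. Following Yu [16], we call $0$ a *local weak nondominated point* if $F(x)\notin-\operatorname{int}\mathcal C(x)$ for all feasible $x$ near $0$.

First-order conditions for such points appear in [1, 7, 8]. Khanh and Tung [12] gave the first second-order conditions, for set-valued data in Banach spaces. In their Theorem 4.7 the derivatives of $F$, $G$ and $\mathcal C$ enter separately. For (1.1), that theorem adds to the Hessian of the Lagrangian a term computed from the second-order contingent derivative of $\mathcal C$.

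The best one can ask of a second-order necessary condition is that it has no gap, that is, that its strict form is sufficient. Conditions based on second-order tangent sets have no gap under second-order regularity, and may have one otherwise [4, 5]. Sufficient conditions that need no such regularity use second subderivatives [2, 15]. For a *fixed* ordering cone in (1.1) no difficulty arises, whatever the cone, because the cone is only used at its vertex (Remark 4.7). One might therefore expect the rule of [12] to be gap-free for well-behaved cones, or at least to become so with a better ordering term.

We show that this is false, and we identify exactly the cones for which it is true. We assume the Mangasarian-Fromovitz qualification and the two regularity properties used in [12]: $\mathcal C$ is pseudo-Lipschitz, and it is second-order proto-differentiable in the critical directions. Let $K=\mathcal C(0)$ be solid. Theorem 4.5 gives the following alternative.

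- If every tangent line of $K$ meets $K$ in more than one point, the rule of [12] is gap-free and computes the exact modulus of quadratic growth.
- Otherwise there is an ordering map with $\mathcal C(0)=K$ for which *every* rule of the form "Hessian of the Lagrangian plus an ordering term" has a gap. The ordering term may be any function of the multiplier, the critical direction and its image.

The second case covers all nonpolyhedral cones that are facially exposed or semialgebraic. Theorem 4.8 goes further for the Lorentz cone in $\mathbb R^3$. It gives eight problems with linear $F$ and $G$ for which nondominance is the parity of three signs, one hidden in each of $F$, $G$ and $\mathcal C$. The negative results apply also to the more general framework of [12]. The positive result is proved only for (1.1).

Section 2 introduces the geometric property. Section 3 computes derivatives of ordering maps and constructs the maps needed for the lower bound. Section 4 contains the main results.

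## 2. Preliminaries

Throughout, $K\neq Y$ is a closed convex cone, $e\in\operatorname{int}K$ is fixed, and $K^*$ is the positive dual cone. For $k\in K$, the cone of feasible directions and the tangent cone are

$$R(K,k):=\operatorname{cone}(K-k)=K+\mathbb Rk,\qquad T(K,k):=\operatorname{cl}R(K,k).$$

We use two facts about a polyhedral cone. The distance to it is at most a constant times the violation of its defining inequalities (Hoffman [11]). By Carathéodory's theorem, each of its elements $z$ is a nonnegative combination of a fixed finite set of generators, with coefficients at most a constant times $\|z\|$.

**Definition 2.1.** An *ordering map based on $K$* is a map $\mathcal C\colon X\rightrightarrows Y$ whose values are closed convex cones, with $\mathcal C(0)=K$, that is pseudo-Lipschitz at $(0,0)$. By homogeneity, the last requirement means that for some $L_0$ and all $x,x'$ near $0$,

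$$d(y,\mathcal C(x'))\le L_0\|x-x'\|\,\|y\|\qquad\text{for all }y\in\mathcal C(x).$$

**Definition 2.2** (see [12]). Let $\gamma\in\{0,1\}$, $u,x\in X$ and $k\in K$. The set $D^2_\gamma\mathcal C(0,0,u,k)(x)$ consists of those $y$ for which there are $t_n,r_n\downarrow0$ with $t_n/r_n\to\gamma$, and $(x_n,y_n)\to(x,y)$, such that

$$t_nk+\tfrac12t_nr_ny_n\in\mathcal C(t_nu+\tfrac12t_nr_nx_n). \tag{2.1}$$

The adjacent derivative $D^{\flat2}_\gamma\mathcal C(0,0,u,k)(x)$ is obtained by requiring such $(x_n,y_n)$ for every choice of $(t_n,r_n)$. If the two derivatives agree, $\mathcal C$ is *second-order proto-differentiable in direction $(u,k)$*. The contingent derivative $D\mathcal C(0,k)$ is the map whose graph is the contingent cone of $\operatorname{gph}\mathcal C$ at $(0,k)$.

**Definition 2.3.** The cone $K$ has *property* (T) if

$$T(K,k)\subseteq R(K,k)\cup(-R(K,k))\qquad\text{for all }k\in K.$$

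Thus (T) says that every line $k+\mathbb R\eta$ with $0\ne\eta\in T(K,k)$ meets $K$ in more than one point.

**Proposition 2.4.** *Polyhedral cones have property* (T). *A cone with property* (T) *is polyhedral if it is facially exposed or semialgebraic.*

*Proof.* For polyhedral $K$, each $R(K,k)$ is closed, so (T) holds.

Suppose $K$ has (T) and is facially exposed. We claim that each $R(K,k)$ is closed. By (T), it suffices to consider $\eta\in T(K,k)$ with $-\eta\in R(K,k)$. Write the face having $k$ in its relative interior as $\Phi=K\cap c^\perp$, with $c\in K^*$. Since $c$ is nonnegative on $T(K,k)$, which contains $\pm\eta$, we have $\langle c,\eta\rangle=0$. Hence $k-s\eta\in\Phi$ for small $s>0$, and therefore $k+s\eta\in\Phi$ for small $s>0$. This proves the claim.

Polyhedrality now follows from a theorem of Klee [13]; we include a short proof. We show by induction on the dimension that, when all $R(K,k)$ are closed, every sequence $k_n\in K$ has a subsequence in a finitely generated subcone of $K$. We may assume $\|k_n\|=1$ and $k_n\to k$. The quotient cone $(K+\mathbb Rk)/\mathbb Rk$ is closed and inherits the hypothesis, because $K+\mathbb Rk+\mathbb Rk'=K+\mathbb R(k+k')$ for $k'\in K$. So, along a subsequence, $k_n=\sum_j\alpha_{jn}g_j+\beta_nk$ with finitely many fixed $g_j\in K$ and $0\le\alpha_{jn}\to0$. Then $\beta_n\to1$, which completes the induction. It follows that $K$ modulo its lineality space has only finitely many extreme rays.

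Now let $K$ be semialgebraic and not polyhedral. The function $q_0(y):=\inf\{\alpha\mid\alpha e-y\in K\}$ is convex and semialgebraic, and $\{q_0\le0\}=-K$. It is $C^2$ on each of finitely many connected open sets with dense union [3]. If its Hessian vanished on all of them, $q_0$ would be a maximum of finitely many affine functions and $K$ would be polyhedral. Hence $q_0''(y)(\eta,\eta)>0$ for some $y$ and $\eta$. Adding multiples of $e$ to $y$ and $\eta$, we may assume $q_0(y)=q_0'(y)\eta=0$. Then $q_0(y-\rho\eta)$ is $o(\rho)$ and is positive for $\rho\neq0$. So $k=-y$ and $\eta$ violate (T). $\square$

**Example 2.5.** Property (T) does not imply polyhedrality. Let $P\subseteq\mathbb R^2$ be the convex hull of $(-1,0)$, $(0,0)$ and the points $(1/j,1/j^2)$, $j\ge1$. Near any of its points other than the origin, $P$ coincides with a polygon. At the origin, the nonzero feasible directions form the open upper half-plane together with the negative horizontal half-axis. Hence $\operatorname{cone}(P\times\{1\})$ has (T).

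## 3. Second-order derivatives of ordering maps

We use the nonlinear scalarization of [6, 10]:

$$q(x,y):=\inf\{\alpha\mid\alpha e-y\in\mathcal C(x)\}.$$

We write $q_0:=q(0,\cdot)$ and $\Delta:=\{c\in K^*\mid\langle c,e\rangle=1\}$.

**Proposition 3.1.** *Let $\mathcal C$ be an ordering map based on $K$. For $x$ near $0$, the functions $q(x,\cdot)$ are sublinear and uniformly Lipschitz, with $\{q(x,\cdot)\le0\}=-\mathcal C(x)$ and $\{q(x,\cdot)<0\}=-\operatorname{int}\mathcal C(x)$. Moreover, for some $L$ and all $x,x'$ near $0$,*

$$q(x,y+\alpha e)=q(x,y)+\alpha,\qquad |q(x,y)-q(x',y)|\le L\|x-x'\|\,\|y\|. \tag{3.1}$$

*Conversely, sublinear functions $q(x,\cdot)$ satisfying* (3.1) *and $q(0,\cdot)=q_0$ form the scalarization of the ordering map $\mathcal C(x)=\{y\mid q(x,-y)\le0\}$.*

*Proof.* Let $K$ contain the closed ball with center $e$ and radius $2r$. For small $x$ and unit $c\in\mathcal C(x)^*$,

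$$\langle c,e-2rc\rangle\ge-L_0\|x\|(\|e\|+2r)\ge-r,$$

so $\langle c,e\rangle\ge r$. Also $\mathcal C(x)\ne Y$, since unit vectors of $-K^*$ are at distance $1$ from $K$. Thus $q(x,\cdot)$ is the support function of the nonempty set $\{c\in\mathcal C(x)^*\mid\langle c,e\rangle=1\}$, which lies in the ball of radius $1/r$. This gives everything except the inequality in (3.1).

For that inequality, put $z=y-q(x,y)e\in-\mathcal C(x)$. Then $\|z\|\le(1+\|e\|/r)\|y\|$, and

$$q(x',y)-q(x,y)=q(x',z)\le r^{-1}L_0\|x-x'\|\,\|z\|.$$

For the converse, $y\in\mathcal C(x)$ implies $y+L\|x-x'\|\|y\|e\in\mathcal C(x')$. $\square$

For $u\in X$ and $k\in K$, set

$$Q(u,k):=\Big\{y\ \Big|\ \liminf_{t\downarrow0}t^{-1}q(tu,-k-\tfrac t2y)\le0\Big\},$$

and define $Q^\flat(u,k)$ in the same way with the upper limit. The set $Q^\flat(u,k)$ is convex and contains all large multiples of $e$. Both sets are multiplied by $\lambda^2$ when $(u,k)$ is multiplied by $\lambda>0$.

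**Proposition 3.2.** *For an ordering map based on $K$ and all $u,x\in X$, $k\in K$,*

$$D^2_1\mathcal C(0,0,u,k)(x)=2D\mathcal C(0,k)(u)=Q(u,k),\qquad D^{\flat2}_1\mathcal C(0,0,u,k)(x)=Q^\flat(u,k),$$

$$D^2_0\mathcal C(0,0,u,k)(x)=D^{\flat2}_0\mathcal C(0,0,u,k)(x)=T(K,k).$$

*Proof.* Relation (2.1) reads $q(t_nu+\frac12t_nr_nx_n,-k-\frac12r_ny_n)\le0$. Replacing $x_n$ by $0$ and $y_n$ by $y$ changes the left-hand side by $o(r_n)$. Conversely, an error $o(r_n)$ is absorbed by adding $o(1)e$ to $y$. So suitable $(x_n,y_n)$ exist exactly when

$$q(t_nu,-k-\tfrac12r_ny)\le o(r_n).$$

In this inequality we may replace $r_n$ by $t_n$ if $\gamma=1$, and $t_nu$ by $0$ if $\gamma=0$. The formula for $D\mathcal C$ is obtained in the same way. $\square$

Hence proto-differentiability of index $0$ is automatic, and that of index $1$ means $Q(u,k)=Q^\flat(u,k)$.

The next result is the main construction. We enlarge $K$ by order $t$ and cut it by a half-space whose tilt is much larger than $t$ but tends to zero. The derivative at $k$ detects the cut and misses the tilt.

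**Proposition 3.3.** *Suppose $K$ fails* (T). *Then there are $k\in K$, $\eta\in T(K,k)$, a vector $c_0\in\Delta$ orthogonal to $k$ and $\eta$, sequences $\tau_n,\rho_n\downarrow0$, and an ordering map on $\mathbb R^2$ based on $K$ with the following properties. Its scalarization $q((t,s),\cdot)=q_t$ depends only on $t$, it equals $q_0$ for $t\le0$, and:*

(i) *$tk+s\eta\in K$ if and only if $s=0$ and $t\ge0$;*

(ii) *$q_t(-k-\rho\eta)\ge t/2$ whenever $t>0$ and $\rho\le t$, and $q_t(-k)=t/2+o(t)$ as $t\downarrow0$;*

(iii) *$q_{\tau_n}(-k-\rho_n\eta)=-\tau_n/2+o(\tau_n)$;*

(iv) *for $u=(1,0)$, one has $Q(u,k)=Q^\flat(u,k)\subseteq\{y\mid\langle c_0,y\rangle\ge1\}$.*

*Proof.* Choose $k\in K$ and $\eta\in T(K,k)$ with $\pm\eta\notin R(K,k)$. If $tk+s\eta\in K$, then $s\eta\in R(K,k)$, so $s=0$. Also $-k\notin K$, since otherwise $R(K,k)=K$ would be closed. This proves (i). In particular, $k$ and $\eta$ are linearly independent, and by compactness there is $\nu>0$ with

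$$q_0(-tk-s\eta)\ge\nu\|(t,s)\|\qquad\text{for }t\le0. \tag{3.2}$$

*Step 1: tilted functionals.* The convex function $\psi(\rho):=q_0(-k-\rho\eta)$ vanishes at $0$, is positive elsewhere, and is $o(\rho)$ as $\rho\downarrow0$. We may assume that there are $\rho_n\downarrow0$ with $\psi(-\rho_n)\ge\psi(\rho_n)$. Indeed, otherwise $\psi(-\rho)<\psi(\rho)=o(\rho)$ for small $\rho>0$, so $-\eta\in T(K,k)$ and we replace $\eta$ by $-\eta$.

Put $\tau_n:=\psi(\rho_n)$ and $\omega_n:=\tau_n/\rho_n$. Both tend to $0$. We claim that, for large $n$,

$$-t\tau_n-s\omega_n\le q_0(-tk-s\eta)\qquad\text{for all }t,s.$$

For $t\le0$ this follows from (3.2). For $t>0$ we may take $t=1$. If $s\ge-\rho_n$, the left-hand side is nonpositive. If $s<-\rho_n$, convexity gives $\psi(s)\ge|s|\psi(-\rho_n)/\rho_n\ge|s|\omega_n$. The claim follows.

By the Hahn-Banach theorem there are $c_n$ with

$$\langle c_n,\cdot\rangle\le q_0,\qquad\langle c_n,k\rangle=\tau_n,\qquad\langle c_n,\eta\rangle=\omega_n.$$

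The first relation means $c_n\in\Delta$. Passing to a subsequence, assume $c_n\to c_0\in\Delta$, $\omega_n\le1$ and $\tau_{n+1}\le\tau_n/4$. Then $c_0$ is orthogonal to $k$ and $\eta$, so $k,\eta,e$ are linearly independent. Choose $\ell\in Y$ with $\langle\ell,k\rangle=1$ and $\langle\ell,\eta\rangle=\langle\ell,e\rangle=0$, and put

$$b_n:=c_n-\tau_n(1+2\omega_n)\ell.$$

*Step 2: the ordering map.* Define

$$\varphi(t,b,y):=\max\Big\{q_0(y)+2t\langle\ell,y\rangle,\ \langle b,y\rangle-\tfrac t2\langle\ell,y\rangle\Big\}.$$

Let $\chi_n(t):=\max\{0,1-2|t-\tau_n|/\tau_n\}$. The supports $J_n=[\tau_n/2,3\tau_n/2]$ of these functions are disjoint. Set $q_t:=q_0$ for $t\le0$, and for $t>0$ set

$$q_t(y):=\varphi(t,c_0,y)+\sum_n\chi_n(t)\big[\varphi(t,b_n,y)-\varphi(t,c_0,y)\big].$$

Each $q_t$ is a convex combination of sublinear functions, and $q_t(y+\alpha e)=q_t(y)+\alpha$.

The function $\varphi$ is Lipschitz in $t$ with constant $2\|\ell\|\|y\|$, and $\varphi(0,c_0,\cdot)=q_0$. Since $c_0,c_n\in\Delta$, there is $M$ independent of $n$ with

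$$|\varphi(t,b,y)-q_0(y)|\le M\tau_n\|y\|\qquad\text{for }t\in J_n,\ b\in\{c_0,b_n\}.$$

As $\chi_n$ has Lipschitz constant $2/\tau_n$, the function $t\mapsto q_t(y)$ is Lipschitz with constant $(2\|\ell\|+4M)\|y\|$. By Proposition 3.1, $q_t$ defines an ordering map based on $K$.

*Step 3: the estimates.* By the choice of $\ell$ and $b_n$,

$$\varphi(t,c_0,-k-\rho\eta)=\max\{\psi(\rho)-2t,\ t/2\},$$

$$\varphi(t,b_n,-k-\rho\eta)=\max\{\psi(\rho)-2t,\ t/2+\omega_n(2\tau_n-\rho)\}.$$

Since $t\le2\tau_n$ on $J_n$, the first part of (ii) follows. Taking $t=\tau_n$ and $\rho=\rho_n$ gives (iii).

Finally, $b_n\to c_0$, and $\langle b_n,k\rangle=-2\tau_n\omega_n=o(t)$ uniformly for $t\in J_n$. Hence, for every $y$,

$$\lim_{t\downarrow0}t^{-1}q_t(-k+ty)=\max\big\{q_0'(-k;y)-2,\ \langle c_0,y\rangle+\tfrac12\big\},$$

where $q_0'(-k;\cdot)$ is the directional derivative. The case $y=0$ completes (ii). Replacing $y$ by $-y/2$ gives (iv). $\square$

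## 4. Gaps in second-order KKT rules

Write $A:=F'(0)$, $B:=G'(0)$, $f(u):=F''(0)(u,u)$ and $g(u):=G''(0)(u,u)$. Inequalities in $\mathbb R^m$ are componentwise. The critical cone, the multiplier set and the Hessian of the Lagrangian are

$$\mathcal U:=\{u\mid Au\in-K,\ Bu\le0\},\qquad\Lambda:=\{(c,d)\in\Delta\times\mathbb R^m_+\mid A^*c+B^*d=0\},$$

$$H(c,d,u):=\langle c,f(u)\rangle+\langle d,g(u)\rangle.$$

We call $(F,G)$ *admissible* for $\mathcal C$ if two conditions hold:

- (MFCQ) $B\bar h<0$ for some $\bar h\in X$;
- $\mathcal C$ is second-order proto-differentiable in direction $(u,-Au)$ for every $u\in\mathcal U$.

Under (MFCQ) the set $\Lambda$ is bounded (cf. [9]), because $-\langle d,B\bar h\rangle=\langle c,A\bar h\rangle$.

The *growth modulus* is

$$\sigma:=\liminf_{x\to0,\ x\ne0,\ G(x)\le0}\frac{2q(x,F(x))}{\|x\|^2}.$$

If $\sigma>0$, then $0$ is a local weak nondominated point, and we call it *firm*. If $\sigma<0$, it is not a local weak nondominated point.

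The ordering term of [12] and the resulting margin are

$$\theta(c,u,k):=\inf_{y\in Q(u,k)}\langle c,y\rangle,\qquad\mu(u):=\sup_{(c,d)\in\Lambda}\big[H(c,d,u)+\theta(c,u,-Au)\big].$$

The function $\mu$ is positively homogeneous of degree two.

**Definition 4.1.** Fix an ordering map $\mathcal C$. A *separated term* is any function $\Theta\colon\Delta\times X\times K\to[-\infty,+\infty]$. It may depend on $\mathcal C$ in any way. It is *gap-free* if the following hold for every admissible pair $(F,G)$.

(N) If $0$ is a local weak nondominated point, then for every unit $u\in\mathcal U$ there is $(c,d)\in\Lambda$ with $H(c,d,u)+\Theta(c,u,-Au)\ge0$.

(S) If there is $\beta>0$ such that every unit $u\in\mathcal U$ admits $(c,d)\in\Lambda$ with $H(c,d,u)+\Theta(c,u,-Au)\ge\beta$, then $0$ is a local weak nondominated point.

We first reprove the rule of [12] in the quantitative form that we need.

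**Proposition 4.2.** *Let $(F,G)$ be admissible, and suppose $q(x,F(x))\ge\frac a2\|x\|^2$ for all feasible $x$ near $0$. Then every unit $u\in\mathcal U$ admits $(c,d)\in\Lambda$ with $H(c,d,u)+\theta(c,u,-Au)\ge a$. In particular, $\theta$ satisfies* (N), *and $\sigma\le\mu(u)$.*

*Proof.* Put $k=-Au$. The set $Q(u,k)=Q^\flat(u,k)$ is nonempty and convex. Let $h\in X$ satisfy $Bh+g(u)<0$, and let $y\in Q(u,k)$. The points $x_t=tu+\frac12t^2h$ are feasible for small $t>0$. By (3.1) and sublinearity,

$$
\begin{aligned}
q(x_t,F(x_t))&\le t\,q(tu,-k-\tfrac t2y)+\tfrac{t^2}2q_0(Ah+f(u)+y)+o(t^2)\\
&\le\tfrac{t^2}2q_0(Ah+f(u)+y)+o(t^2).
\end{aligned}
$$

So $q_0(Ah+f(u)+y)\ge a$. Therefore the convex set

$$\{(Ah+f(u)+y-ae,\ Bh+g(u))\mid h\in X,\ y\in Q(u,k)\}$$

does not meet $-\operatorname{int}(K\times\mathbb R^m_+)$. Separation gives a nonzero $(c,d)\in K^*\times\mathbb R^m_+$ that is nonnegative on this set. As $h$ is arbitrary, $A^*c+B^*d=0$. By (MFCQ), $c\neq0$, and we normalize $\langle c,e\rangle=1$. Taking the infimum over $y$ finishes the proof. $\square$

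**Remark 4.3.** For $a=0$, this is [12, Theorem 4.7] with $\gamma=1$, $v=0$, $v_1=Au$ and $v_2=-Au$. That theorem is displayed for a product of three ranges. We use the form that its proof yields, in which the three derivatives are taken at a common argument.

For (1.1), the other choices allowed there add nothing. Any permitted $v$ satisfies $-v\in\mathcal C(x)$ for all small $x$, so $Q(u,v-Au)\subseteq Q(u,-Au)$. By Proposition 3.2, the index $\gamma=0$ gives only first-order information.

**Proposition 4.4.** *Let $K$ have property* (T), *let $\mathcal C$ be an ordering map based on $K$, and assume* (MFCQ). *Then*

$$\sigma\ge\inf\{\mu(u)\mid u\in\mathcal U,\ \|u\|=1\}.$$

*Proof.* Let $a>\sigma$ be real. Choose feasible $x_n=t_nu_n$ with $t_n\downarrow0$, $\|u_n\|=1$, $u_n\to u$ and $q(x_n,F(x_n))\le\frac a2t_n^2$. Taylor's formula gives

$$q\big(t_nu_n,Au_n+\tfrac{t_n}2f(u)\big)\le\tfrac a2t_n+o(t_n),\qquad Bu_n+\tfrac{t_n}2g(u)\le o(t_n).$$

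In particular $u\in\mathcal U$.

*Step 1: passing to the relative interior.* Fix $\hat u\in\operatorname{ri}\mathcal U$ and a small $\epsilon>0$. Put $v:=u+\epsilon\hat u\in\operatorname{ri}\mathcal U$ and $v_n:=u_n+\epsilon\hat u$. We have $B\hat u\le0$ and $q(t_nv,A\hat u)\le O(t_n)$. By (3.1) and sublinearity, there is $M$ independent of $\epsilon$ such that, for large $n$ and all $i$,

$$q\big(t_nv,Av_n+\tfrac{t_n}2f(v)\big)\le\tfrac{t_n}2(a+M\epsilon),\qquad B_iv_n+\tfrac{t_n}2g_i(v)\le\tfrac{t_n}2M\epsilon. \tag{4.1}$$

Set $k:=-Av$, $\xi_n:=v_n-v\to0$, $T:=T(K,k)$ and $E:=T\cap(-T)$. Define

$$\Pi:=\{\xi\mid B_i\xi\le0\text{ whenever }B_iv=0\},\qquad S:=\{\xi\in\Pi\mid-A\xi\in T\}.$$

By (4.1) and Hoffman's bound,

$$d(\xi_n,\Pi)=O(t_n),\qquad d(-A\xi_n,T)=O(t_n). \tag{4.2}$$

*Step 2: $A(S)\subseteq R(K,k)$.* Let $\xi\in S$. By (T), either $A\xi\in R(K,k)$ or $-A\xi\in R(K,k)$. In the second case $v+s\xi\in\mathcal U$ for small $s>0$. Since $v\in\operatorname{ri}\mathcal U$, also $v-s\xi\in\mathcal U$ for small $s>0$. Thus $k+sA\xi\in K$, and again $A\xi\in R(K,k)$.

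It follows that $S=\Pi\cap A^{-1}(E)$ is polyhedral. With $W:=\operatorname{span}S$, we have $A(W)\subseteq E$ and $S=\Pi\cap W$. Since $S$ is finitely generated, there is $\delta>0$ such that

$$k+Az\in K\qquad\text{for all }z\in S\text{ with }\|z\|\le\delta. \tag{4.3}$$

*Step 3: $d(\xi_n,S)=O(t_n)$.* By (4.2) and Hoffman's bound, it suffices to show $d(\xi_n,W)=O(t_n)$. Suppose not, and let $P_W$ be the orthogonal projection onto $W$. Along a subsequence, $d(\xi_n,W)/t_n\to\infty$ and $(\xi_n-P_W\xi_n)/d(\xi_n,W)$ converges to a unit vector $\zeta\perp W$.

The cone $\Pi+W$ is closed and $T+A(W)=T$. So (4.2) gives $\zeta\in\Pi+W$ and $-A\zeta\in T$. Write $\zeta=\pi+w$ with $\pi\in\Pi$ and $w\in W$. Then $-A\pi\in T$, so $\pi\in S$ and $\zeta\in W$. This is a contradiction.

Passing to a subsequence, we can thus write $\xi_n=z_n+t_nh_n$ with $z_n\in S$, $z_n\to0$ and $h_n\to h$.

*Step 4: removing $z_n$.* Put $\lambda_n:=\|z_n\|/\delta$ and $w_n:=\lambda_nk+Az_n$. Then $w_n\to0$, and $w_n\in K$ by (4.3). Hence (3.1) gives $q(t_nv,-w_n)\le o(t_n)$. Moreover,

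$$Av_n-w_n=-(1+\lambda_n)k+t_nAh_n.$$

Add the estimate for $-w_n$ to the first inequality in (4.1), use sublinearity, and divide by $1+\lambda_n\to1$. The result is

$$q\big(t_nv,-k+\tfrac{t_n}2(2Ah+f(v))\big)\le\tfrac{t_n}2(a+M\epsilon)+o(t_n).$$

This means that

$$y:=(a+M\epsilon)e-2Ah-f(v)\in Q(v,k).$$

*Step 5: testing the multipliers.* Let $(c,d)\in\Lambda$. The nonpositive numbers $\langle c,Av\rangle$ and $\langle d,Bv\rangle$ have sum zero, so $\langle c,k\rangle=0$. Thus $c\in T^*$, and $c$ vanishes on $E$, which contains $Az_n$. By (4.1),

$$t_n\langle c,Ah_n\rangle=\langle c,Av_n\rangle=-\langle d,Bv_n\rangle\ge\tfrac{t_n}2\Big(\langle d,g(v)\rangle-M\epsilon\sum_id_i\Big).$$

Consequently,

$$H(c,d,v)+\langle c,y\rangle\le a+M\epsilon\Big(1+\sum_id_i\Big).$$

Since $\Lambda$ is bounded, $\mu(v)\le a+O(\epsilon)$. As $\epsilon\downarrow0$ we have $\|v\|\to1$, so the infimum of $\mu$ over unit critical directions is at most $a$. $\square$

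**Theorem 4.5.** *Let $K\ne Y$ be a closed convex cone with nonempty interior in a Euclidean space. The following assertions, in which $X$ ranges over all Euclidean spaces, are equivalent:*

(a) *$K$ has property* (T);

(b) *for every ordering map based on $K$ and every admissible pair,*

$$\sigma=\inf\{\mu(u)\mid u\in\mathcal U,\ \|u\|=1\};$$

(c) *for every ordering map based on $K$, the term $\theta$ is gap-free;*

(d) *for every ordering map based on $K$, some separated term is gap-free.*

*If* (T) *fails, then* (d) *already fails for $X=\mathbb R^2$, quadratic $F$ and at most one quadratic constraint.*

*Proof.* Propositions 4.2 and 4.4 give (a) $\Rightarrow$ (b). Assertion (b) gives (S) for $\theta$, and Proposition 4.2 gives (N), so (b) $\Rightarrow$ (c). The implication (c) $\Rightarrow$ (d) is trivial.

Suppose that (T) fails, and take the objects of Proposition 3.3. With $x=(t,s)$ and $\delta>0$, consider the problems

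$$
\begin{array}{lll}
(\mathrm P_1)&F(x)=-tk-s\eta,&\text{no constraint};\\[2pt]
(\mathrm P_2)&F(x)=-tk-s\eta-\tfrac12t^2e,&G(x)=s-t^2;\\[2pt]
(\mathrm P_{3,\delta})&F(x)=-tk-s\eta-\tfrac12(1+\delta)t^2e,&G(x)=s.
\end{array}
$$

By Proposition 3.3(i), each has the single unit critical direction $u=(1,0)$, and $-Au=k$. By (iv), each is admissible.

Let $N:=\{c\in\Delta\mid\langle c,k\rangle=0\}$. Since $\eta\in T(K,k)$, we have $\langle c,\eta\rangle\ge0$ on $N$. The multipliers of $(\mathrm P_1)$ are the $c\in N$ with $\langle c,\eta\rangle=0$. Those of the other two problems are the pairs $(c,\langle c,\eta\rangle)$ with $c\in N$. The values of $H$ at $u$ are, respectively,

$$0,\qquad-1-2\langle c,\eta\rangle,\qquad-1-\delta.$$

We now decide nondominance in each problem.

- In $(\mathrm P_1)$, let $x_n=(\tau_n,\tau_n\rho_n)$. By (iii), $q(x_n,F(x_n))=-\frac12\tau_n^2+o(\tau_n^2)$. So $0$ is not a local weak nondominated point.
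- In $(\mathrm P_2)$, let $x$ be feasible. If $t>0$, then $s/t\le t$, and (ii) gives $q(x,F(x))=t\,q_t(-k-\frac st\eta)-\frac12t^2\ge0$. If $t\le0$ and $x$ is small, the same conclusion follows from (3.2). So $0$ is a local weak nondominated point.
- In $(\mathrm P_{3,\delta})$, (ii) gives $q(x,F(x))=-\frac\delta2t^2+o(t^2)$ at $x=(t,0)$ as $t\downarrow0$. So $0$ is not a local weak nondominated point.

Assume that $\Theta$ is gap-free. Applying (S) to $(\mathrm P_{3,\delta})$ for all $\delta>0$ shows that $\Theta(c,u,k)\le1$ on $N$. Applying (N) to $(\mathrm P_2)$ gives $c\in N$ with $\Theta(c,u,k)\ge1+2\langle c,\eta\rangle$. Hence $\langle c,\eta\rangle=0$ and $\Theta(c,u,k)=1$. This $c$ is a multiplier of $(\mathrm P_1)$ and satisfies the hypothesis of (S) with $\beta=1$. That contradicts the first item above. $\square$

Proposition 2.4 now gives the following.

**Corollary 4.6.** *If $K$ is facially exposed or semialgebraic, assertions* (b)–(d) *hold if and only if $K$ is polyhedral. In particular, they fail for the Lorentz cones of dimension at least three and for the cones of positive semidefinite matrices of order at least two.*

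**Remark 4.7.** (i) The obstruction comes from the variability of the ordering. If $\mathcal C\equiv K$, then $\theta(c,u,-Au)=0$ for $(c,d)\in\Lambda$ and $u\in\mathcal U$. For feasible $x$,

$$q_0(F(x))\ge\langle c,F(x)\rangle+\langle d,G(x)\rangle=\tfrac12H(c,d,x)+o(\|x\|^2).$$

So (S) holds for every $K$. Our counterexamples use orderings that are Lipschitz and proto-differentiable in the critical directions, as in [12]. We make no negative claim for smoother classes of orderings.

(ii) Gaps for particular curvature terms are well known [4, 5]. Theorem 4.5 concerns all separated terms at once. It covers those obtained from $\operatorname{gph}\mathcal C$ through second-order tangent sets or through the second subderivatives used in [2, 15].

For the Lorentz cone, the obstruction survives even if the terms may couple any two of the three maps. Let

$$K=\{y\in\mathbb R^3\mid\|(y_1,y_2)\|\le y_3\},\qquad e=(0,0,1).$$

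For $x=(t,s)\in\mathbb R^2$ put $\tau:=\min\{\max\{t,0\},1/2\}$. For $\varepsilon\in\{-1,1\}^3$, let $(\mathrm P_\varepsilon)$ be the problem with

$$F_{\varepsilon_1}(x)=-(t,\varepsilon_1s,t),\qquad G_{\varepsilon_2}(x)=-\varepsilon_2s,$$

$$\mathcal C_{\varepsilon_3}(x)=\big\{y\ \big|\ \|(y_1,y_2)\|\le(1+\tau)y_3,\quad y_1-2\varepsilon_3\sqrt\tau\,y_2\le(1-\tau)y_3\big\}.$$

**Theorem 4.8.** *The eight problems $(\mathrm P_\varepsilon)$ have the following properties.*

(i) *$\mathcal C_1$ and $\mathcal C_{-1}$ are semialgebraic ordering maps based on $K$, second-order proto-differentiable in every direction $(u,k)\in X\times K$. They have the same derivatives $D\mathcal C(0,k)$ and $D^2_\gamma\mathcal C(0,0,u,k)$ for all $u\in X$, $k\in K$ and $\gamma\in\{0,1\}$.*

(ii) *All eight problems are admissible. Each has the single unit critical direction $u=(1,0)$, the single multiplier $(c_0,0)$ with $c_0=(-1,0,1)$, and the margin $\mu(u)=2$.*

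(iii) *If $\varepsilon_1\varepsilon_2\varepsilon_3=-1$, then $\sigma=2$. If $\varepsilon_1\varepsilon_2\varepsilon_3=1$, then $\sigma\le-1$.*

(iv) *There are no real-valued functions $\Theta_1,\Theta_2,\Theta_3$ such that, in all eight problems, $0$ is firm exactly when every unit $u\in\mathcal U$ admits $(c,d)\in\Lambda$ with*

$$\Theta_1(F,G;c,d,u)+\Theta_2(F,\mathcal C;c,d,u)+\Theta_3(G,\mathcal C;c,d,u)>0.$$

*Proof.* (i) The scalarization is $q(x,-z)=\max\{h_1,h_2\}-z_3$, where

$$h_1=\frac{\|(z_1,z_2)\|}{1+\tau},\qquad h_2=\frac{z_1-2\varepsilon_3\sqrt\tau\,z_2}{1-\tau}.$$

Let $\|z\|=1$ and $r=\|(z_1,z_2)\|$. Wherever $h_2\ge h_1$, we have $r-z_1\le2\sqrt\tau|z_2|+2\tau$. Hence

$$z_2^2=(r-z_1)(r+z_1)\le4\sqrt\tau|z_2|+4\tau,$$

and so $|z_2|\le5\sqrt\tau$. Thus $\partial h_2/\partial\tau$ is uniformly bounded wherever $h_2$ is active, and $\partial h_1/\partial\tau$ is bounded everywhere. The maximum is continuous on $[0,1/2]$ and locally Lipschitz on $(0,1/2]$, with uniformly bounded derivative almost everywhere. This proves (3.1).

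The function $t\mapsto t^{-1}q(tu,-k-\frac t2y)$ is semialgebraic, so it has a limit in $[-\infty,+\infty]$ as $t\downarrow0$. Therefore $Q=Q^\flat$.

The limit does not depend on $\varepsilon_3$. If $k_2=0$, changing $\varepsilon_3$ changes $q(tu,-k-\frac t2y)$ by $O(t^{3/2})$. If $k_2\ne0$, then $h_1>h_2$ for small $t$. Proposition 3.2 now gives (i).

(ii) The point $(t,\varepsilon_1s,t)$ lies in $K$ only if $s=0$ and $t\ge0$. The equation $A^*c+B^*d=0$ with $c\in\Delta$ forces $c_1=-1$, and then $c_2=0$ and $d=0$. Clearly (MFCQ) holds. For $u=(1,0)$ and $k=(1,0,1)$, the limit in (i) equals $1-\frac12\langle c_0,y\rangle$. Hence $\mu(u)=\theta(c_0,u,k)=2$.

(iii) For $0<t<1/2$,

$$q(x,F(x))=\max\left\{\frac{\sqrt{t^2+s^2}}{1+t}-t,\ \ \frac{t^2-2\varepsilon_1\varepsilon_3\sqrt t\,s}{1-t}\right\}. \tag{4.4}$$

If $\varepsilon_1\varepsilon_2\varepsilon_3=-1$, feasibility means $\varepsilon_1\varepsilon_3s\le0$, so (4.4) is at least $t^2$. Along any sequence $x\to0$ on which $q(x,F(x))/\|x\|^2$ is bounded above, $x/\|x\|\to(1,0)$. Thus $\sigma\ge2$, and Proposition 4.2 gives equality.

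If $\varepsilon_1\varepsilon_2\varepsilon_3=1$, the points $(t,\varepsilon_2t^{3/2})$ are feasible, and there (4.4) equals $-\frac12t^2+o(t^2)$. Thus $\sigma\le-1$.

(iv) Let $\Xi(\varepsilon)$ be the value of the sum for $(\mathrm P_\varepsilon)$ at the common triple $(c_0,0,u)$. Each summand is independent of one of the three signs, so

$$\sum_\varepsilon\varepsilon_1\varepsilon_2\varepsilon_3\,\Xi(\varepsilon)=0.$$

By (iii), a correct test would have $\Xi(\varepsilon)>0$ when the product of the signs is $-1$, and $\Xi(\varepsilon)\le0$ when it is $1$. The sum would then be negative. $\square$

**Remark 4.9.** (i) The argument for (iv) is the parity argument of Minsky and Papert [14].

(ii) Changing only $\varepsilon_3$ turns a firm point into a dominated one, while $F$, $G$ and all the derivatives of $\mathcal C$ in Theorem 4.8(i) stay the same. Since $F$ is linear, the corresponding derivatives of $F+\mathcal C$ at $(0,0)$ also stay the same. So no criterion built on these derivatives, separated or not, characterizes nondominance or firmness.

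(iii) By (4.4), all dominating points near $0$ lie in the region $\frac12t^{3/2}<|s|<2t^{3/2}$. The derivative of index $1$ tests only displacements $s=O(t^2)$. The derivative of index $0$ tests larger displacements, but it does not retain terms of order $t^2$. This is why both miss the domination.

**Perspectives.** Theorem 4.8 shows that a test for firmness with a Lorentz reference cone must involve the objective, the constraint and the ordering map jointly. We have not determined the analogue of property (T) for nonpolyhedral constraint cones, for set-valued objectives, or in infinite dimensions. Steps 2 and 3 of Proposition 4.4 use the polyhedrality of the constraint cone, and Step 3 uses compactness, so these cases need further arguments.
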